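# The Limit of First-Order Sparse Recovery under an Arbitrary Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-convex losses are widely used for sparse recovery in impulsive noise. This work determines how much they can achieve. Consider a fixed $k$-sparse signal in $\mathbb R^N$, $M$ Gaussian measurements, and i.i.d. noise with an arbitrary law. Put $\kappa=k(1+\log(N/k))$ and assume $\log M\le\kappa$. Let $J(\sigma)$ be $\sigma^2$ times the Fisher information of the noise after Gaussian smoothing at scale $\sigma$. We prove that no method using at most $c\min\{k,\kappa/\log M\}$ matrix-vector products can guarantee an error below a scale where $MJ(\sigma)\le c\kappa$. Conversely, a gradient algorithm that knows the noise law converges geometrically until it meets a scale where $MJ(\sigma)\le C\kappa$. Both constants are absolute. Under a shape condition, and if $\log^2M$ is small compared with $\kappa$, the law need not be known. For generalized Gaussian noise of order $p<1/2$ and large $k$ and $M/\kappa$, the algorithm attains the minimax rate $(\kappa/M)^{1/(1+2p)}$ in polynomial time. If a fraction $\alpha$ of the measurements is clean and the rest carry Gaussian outliers, the threshold for exact recovery by first-order methods is of order $\kappa\alpha^{-4/3}$.

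**Index Terms**—Compressed sensing, Impulsive noise, Non-convex loss, Fisher information, Query complexity

## I. INTRODUCTION

A $k$-sparse vector $x\in\mathbb R^N$ is observed through
$$y=Ax+e,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1)$ entries. The entries of $e$ are drawn independently from a law $P$, and independently of $A$. The law may be asymmetric, may have atoms, and need not have any moment. The non-sparse case $k=N$ is included.

When $P$ is impulsive, the usual remedy is to run a gradient-type algorithm on
$$\min_{\tilde x}\ \lambda F(\tilde x)+G(y-A\tilde x),\tag{2}$$
with an $\ell_1$, $\ell_p$, Lorentzian or weakly convex loss $G$. One question lies behind these many proposals: given $P$, what is the best accuracy that any such method can reach?

The Fisher information of $P$ does not settle this question. It is infinite for outliers and for sharply peaked Generalized Gaussian Distributions (GGD), and it ignores computation. We show that a smoothed version of it gives the answer for every $P$, up to an absolute constant in the number of measurements.

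### A. Prior Work

Convex programs correct a constant fraction of outliers [2], [3]. Yang *et al.* [1] use weakly convex penalties for both terms of (2) and prove convergence of their Robust Projected Generalized Gradient (RPGG) algorithm. Their experiments, with Gaussian outliers and with GGD noise of orders $1/2$ and $1$, favor non-convex penalties. Their error bound is proportional to the noise that remains after its largest entries are removed, so it does not quantify the gain available from the shape of $P$. That gain is the subject of this paper.

For outliers independent of $A$, consistent sparse regression is possible even when the clean fraction $\alpha$ is small [4]. In the non-sparse case, Diakonikolas *et al.* [5] prove a statistical query lower bound of order $\sqrt N/\alpha^2$, up to logarithms, while the known algorithms use order $N/\alpha^2$ samples. Compton and Schramm [6] study algorithms and computational thresholds for adaptive and heteroskedastic regression.

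In scalar location problems, rates faster than $M^{-1/2}$ at singular densities are classical [7], and smoothed Fisher information was used for finite-sample bounds by Gupta *et al.* [8]. Feng *et al.* [9] learn the best convex loss by score matching.

The closest general theory is that of approximate message passing [10], [11]. With a flat prior, its state evolution has fixed points at $J(\sigma)=N/M$, and it is optimal among first-order methods [12], [13]. Those optimality results concern a fixed noise law, proportional dimensions, and a bounded number of iterations with Lipschitz updates. They do not give rates as $M/k\to\infty$, and they do not cover a growing number of iterations.

### B. Main Contribution

The paper has three main results.

1) For every $P$, we prove an unconditional lower bound for all methods that access $A$ through at most $c\min\{k,\kappa/\log M\}$ matrix-vector products. Their other computations are unrestricted.

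2) For every known $P$, and $\log M\le\kappa$, we match this bound by an algorithm called Annealed Score Gradient (ASG). No logarithmic factor is lost. Under a shape condition and a stronger bound on $\log M$, ASG needs no knowledge of $P$.

3) For GGD noise of order $p\le1/2$, we identify the minimax rate and show that ASG attains it. For Gaussian outliers, we identify the first-order threshold for exact recovery, which is polynomially larger in $1/\alpha$ than that of exhaustive search.

The lower bound is not a hardness theorem for all polynomial-time algorithms. The upper bounds hold with high probability for each fixed signal.

### C. Organization

Section II introduces the smoothed information and the computational model. Section III states the lower bound, and Section IV presents ASG. Section V treats specific impulsive noises, and Section VI concludes. Proofs are in the appendices.

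## II. PRELIMINARIES

### A. Notations

Throughout, $1\le k\le N$, $M\ge3$, and
$$\kappa=k\Big(1+\log\frac Nk\Big),\qquad \delta=\frac\kappa M .$$
The Euclidean and operator norms are written $\|\cdot\|$. The orthogonal projector onto a subspace $W$, or onto the range of a matrix $W$, is $\Pi_W$, and $\Pi_W^\perp=I-\Pi_W$. The densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\Sigma)$ are $\phi_\sigma$ and $\phi_\Sigma$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### B. Smoothed Fisher Information

In this subsection $e\sim P$ and $g\sim\mathcal N(0,1)$ are independent scalars, and $p_\sigma$ is the density of $e+\sigma g$.

**Definition 1** The score and the smoothed information at scale $\sigma>0$ are
$$\psi_\sigma(z)=\mathbb E[g\mid e+\sigma g=z],\qquad J(\sigma)=\mathbb E\,\psi_\sigma(e+\sigma g)^2 .$$
The critical radius is
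$$\rho(\delta)=\sup\{\sigma>0: J(\sigma)\le\delta\},\qquad \sup\emptyset=0 .$$
We write $h_\sigma$ for $\psi_\sigma$ clipped to $[-1,1]$.

An estimate with error $\sigma$ has residuals distributed roughly as $e+\sigma g$, and $J(\sigma)$ measures how much they reveal about that error. The function $J$ need not be monotone. The critical radius is its first bottleneck as the scale decreases.

**Property 1** For every $P$ and $\sigma>0$, the following hold.

1) $\psi_\sigma=-\sigma p_\sigma'/p_\sigma$, $\ \sigma\psi_\sigma'\le1$, and $J(\sigma)=\sigma^2\int (p_\sigma')^2/p_\sigma\le1$.

2) $J(\sigma)/\sigma^2$ is non-increasing. Hence $a\rho(\delta)\le\rho(a^2\delta)$ for $a\ge1$.

3) $(\mathbb E[g\,h(e+\sigma g)])^2\le J(\sigma)\,\mathbb E\,h(e+\sigma g)^2$ for square-integrable $h$. In particular, $J(\sigma)\ge\sigma^2/(\sigma^2+\operatorname{Var}e)$.

4) $\mathbb E[g\,h_\sigma(e+\sigma g)]\ge J(\sigma)/2$.

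5) If $|h|\le1$, then $\mathbb E\,h(e+\sqrt2\sigma g)^2\le2\,\mathbb E\,h(e+\sigma g)^2+J(\sigma)/2$.

6) If $U\sim\mathcal N(0,a^2)$ and $V\sim p_\sigma$ are independent, then
$$\mathbb E\log\frac{p_\sigma(V)}{p_{\sqrt{\sigma^2+a^2}}(U+V)}\le\frac{a^2J(\sigma)}{2\sigma^2}.$$

**Proof:** See Appendix A.

### C. First-Order Methods

**Definition 2** A first-order method with $T$ products knows $P$, $k$ and $y$. It adaptively requests at most $T$ exact products of the form $Aw$ or $A^{\mathsf T}z$, and then outputs $\hat x$. It may be randomized and has unlimited computing power.

Generalized gradient and proximal gradient iterations for (2) use two products per step, whatever $F$ and $G$ are. So do iterative thresholding and message passing. RPGG is covered when its projections are computed by conjugate gradients and those products are counted.

## III. THEORETICAL LIMIT OF FIRST-ORDER METHODS

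**Theorem 1** There is an absolute $c>0$ with the following property. Let $P$ be any law, and suppose that
$$MJ(\sigma)\le c\kappa,\qquad 1\le T\le c\min\Big\{k,\frac{\kappa}{\log M}\Big\}.\tag{3}$$
Then for every first-order method with $T$ products there is a $k$-sparse $x$ with $\|x\|\le5\sigma$ such that
$$\mathbb P(\|\hat x-x\|>2\sigma)\ge0.9 .$$

**Proof:** See Appendix B.

Taking $\sigma$ close to $\rho(c\delta)$ shows that no choice of loss, penalty, stepsize or continuation schedule guarantees an error below $\rho(c\delta)$ within this budget. This holds even if the data determine $x$ exactly.

The budget cannot exceed order $k$ in a theorem valid for all laws. If $P$ has countable support, then $k+1$ rows of $A$ determine a fixed $x$ almost surely, and each row costs one product. For $k\le N^{0.99}$ and $M$ polynomial in $N$, condition (3) does allow order $k$ products.

The proof uses a stopped likelihood ratio, as in the query lower bounds of Simchowitz *et al.* for eigenvectors [14]. Until the queries $w$ correlate strongly with $x$, all products $Aw$ together reveal no more about $Ax$ than one noisy copy of it. The method therefore faces smoothed noise. The main difficulty is that the products $A^{\mathsf T}z$ are exact and $P$ may be singular.

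## IV. ANNEALED SCORE GRADIENT

ASG adds known Gaussian noise to the residual and learns to predict that noise from the sum. The current error enters the residual in the same way as the added noise, so the predictor also detects the error. The ingredients come from graduated non-convexity [15], denoising score matching [16], and iterative hard thresholding [17].

The predictor is selected from a dictionary $\mathcal D(r)$ of subspaces of $\mathbb R^M$, determined by the perturbed residual $r$ and the current scale $\sigma$. Functions act on vectors entrywise.

- The *score dictionary* consists of the spans of $h_{\sigma(1+j/M)}(r)$, $0\le j<M$.
- The *step dictionary* does not use $P$. Sort the entries of $r$ and split them into at most $q=\lfloor\kappa/\log M\rfloor$ consecutive groups. Each splitting contributes the subspace of vectors that are constant on every group.

**Algorithm 1 (ASG)**

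*Input:* $y$, $A$, $k$, a bound $R\ge\|x\|$, and a number of rounds $L$. Set $x^0=0$.

For $t=0,\dots,L-1$, with $\sigma=\sigma_t=2^{-t}R$:

1. Draw $\zeta\sim\mathcal N(0,I_M)$ and put $r=y-Ax^t+\sigma\zeta$.
2. Let $\omega$ be the longest orthogonal projection of $\zeta$ onto a member of $\mathcal D(r)$.
3. Put $\tilde x=x^t+\sigma A^{\mathsf T}\omega/\|\omega\|^2$.
4. Form $x^{t+1}$ by keeping the $k$ entries of $\tilde x$ of largest magnitude and rounding them to the nearest multiples of $\sigma/(2\sqrt k)$.
5. If $\omega=0$ or $\|x^{t+1}-x^t\|>2\sigma$, take $x^{t+1}=x^t$ instead.

Each round uses two products. With the score dictionary, Step 2 needs $M^2$ evaluations of scalar scores. With the step dictionary, it is a segmented least squares fit, which dynamic programming solves in $O(qM^2)$ operations.

**Theorem 2** Let $P$ be any law and suppose that $\log M\le\kappa$. For each $k$-sparse $x$ with $\|x\|\le R$, ASG with the score dictionary satisfies
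$$\|x^L-x\|\le\max\{\rho(C\delta),\ 5\cdot2^{-L}R\}\tag{4}$$
with probability at least $1-L\exp(-\kappa)$, where $C$ is absolute.

**Proof:** See Appendix C.

Suppose that $R\ge5\rho(c\delta)$ and that $T=2L$ is within the budget (3). Apart from the geometric term in (4), Theorems 1 and 2 place the best first-order error between $\rho(c\delta)$ and $\rho(C\delta)$. In this sense, accuracy $\varepsilon$ costs
$$M\asymp\frac{k(1+\log(N/k))}{\inf_{\sigma>\varepsilon}J(\sigma)}$$
measurements, with constants that do not depend on $P$.

We next remove the knowledge of $P$.

**Definition 3** A law is $m$-regular if, for all $\sigma,t>0$, each of the sets $\{\psi_\sigma>t\}$ and $\{\psi_\sigma<-t\}$ is a union of at most $m$ intervals, up to a null set.

**Theorem 3** If $P$ is $m$-regular and $Cm\log^2M\le\kappa$, then the conclusion of Theorem 2 holds for ASG with the step dictionary.

**Proof:** See Appendix C.

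**Property 2** Every GGD of order $p\le1$ is $6$-regular. So is every mixture of a point mass and a Gaussian.

**Proof:** See Appendix D.

## V. CONSEQUENCES FOR IMPULSIVE NOISE

The statements about ASG below hold for each $k$-sparse $x$ with $\|x\|\le R$, with probability at least $1-L\exp(-\kappa)$. The three corollaries are proved in Appendix D.

### A. GGD Noise

**Corollary 1** Let $P$ have density proportional to $\exp(-|z|^p)$ with $0<p\le1/2$, and put
$$\varepsilon_p=\begin{cases}\delta^{1/(1+2p)},&p<1/2,\\ \sqrt{\delta/\log(1/\delta)},&p=1/2.\end{cases}$$
Suppose that $k\ge C$, $\delta\le c$ and $C\log^2M\le\kappa$, where all constants may depend on $p$.

1) ASG with the step dictionary has error at most $\max\{C\varepsilon_p,5\cdot2^{-L}R\}$.

2) Every estimator, with full access to $A$ and $P$, has error at least $c\varepsilon_p$ with probability at least $1/2$ at some $k$-sparse $x$.

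Thus the minimax rate is attained in polynomial time without knowing $p$. For comparison, the $\ell_1$ loss converges only at the rate $M^{-1/2}$ for these laws, already in fixed dimension [18]. For $p<1/2$, the gain is in the exponent.

### B. Outliers

**Corollary 2** Let each noise entry be $0$ with probability $\alpha\in(0,1/2]$, and be drawn from $\mathcal N(\mu,1)$ otherwise. With constants depending on $\mu$,
$$c\alpha^{4/3}\le\inf_{\sigma>0}J(\sigma)\le J(\alpha^{2/3})\le C\alpha^{4/3}.$$
If $M\ge C\kappa\alpha^{-4/3}$ and $C\log^2M\le\kappa$, then ASG with the step dictionary has error at most $5\cdot2^{-L}R$. If $M\le c\kappa\alpha^{-4/3}$, then every method within the budget (3) has error above $2\alpha^{2/3}$ with probability at least $0.9$ at some $k$-sparse $x$.

Exhaustive search succeeds almost surely once $k+1$ measurements are clean, which needs only order $k/\alpha$ measurements. This noise is closely related to the heteroskedastic setting of [6], and we claim no priority for the exponent $4/3$ when $k=N$.

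**Corollary 3** Let $0<\alpha\le1/12$. If $P$ has an atom of mass at least $\alpha$, $M\ge C\kappa/\alpha^2$ and $\log M\le\kappa$, then ASG with the score dictionary has error at most $5\cdot2^{-L}R$. Conversely, there is such a law for which, whenever
$$M\le\frac{c\kappa}{\alpha^2\log(1/\alpha)},$$
every method within the budget (3) has error above $2$ with probability at least $0.9$ at some $k$-sparse $x$.

For $k=N$, this lower bound is linear in the dimension. The bound in [5] has $\sqrt N$ and concerns a different model of computation.

## VI. CONCLUSION

For Gaussian measurements and i.i.d. noise, one scalar function determines the accuracy of first-order sparse recovery, up to an absolute constant in the number of measurements and within the stated budget of products. A loss that is refitted as the error shrinks attains this limit. It remains open to treat structured sensing matrices, and to decide for which laws the same limit applies to all polynomial-time algorithms.

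## APPENDIX A
## PROOF OF PROPERTY 1

Differentiating under the integral gives $\psi_\sigma=-\sigma p_\sigma'/p_\sigma$ and $\sigma\psi_\sigma'(z)=1-\operatorname{Var}(g\mid e+\sigma g=z)$. With Jensen's inequality, this proves 1).

The logarithmic derivative of the density of an independent sum is the conditional expectation of that of one summand. Jensen's inequality then gives 2). Item 3) is the Cauchy–Schwarz inequality, and its special case uses $h(z)=z-\mathbb Ee$.

For 4), write $\psi=\psi_\sigma(e+\sigma g)$ and
$$J_1=\mathbb E[g\,h_\sigma(e+\sigma g)]=\mathbb E\min(\psi^2,|\psi|).$$
Let $f(t)=\operatorname{sgn}(t)\min\{(|t|-1)_+,a\}$. Gaussian integration by parts and $\sigma\psi_\sigma'\le1$ give
$$\mathbb E[\psi f(\psi)]=\mathbb E[g f(\psi)]\le\mathbb P(|\psi|\ge1)\le J_1 .$$
As $a\to\infty$, the left side tends to $J(\sigma)-J_1$.

For 5), item 1) gives $\|\sqrt{p_\sigma(\cdot-t)}-\sqrt{p_\sigma}\|_{L^2}^2\le t^2J(\sigma)/(4\sigma^2)$. Hence
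$$\int h(z)^2p_\sigma(z-t)\,dz\le2\int h^2p_\sigma+\frac{t^2J(\sigma)}{2\sigma^2}.$$
Average over $t\sim\mathcal N(0,\sigma^2)$.

For 6), the Gaussian logarithmic Sobolev inequality [19] states that a law $\nu$ with density $f$ relative to $\gamma=\mathcal N(0,a^2)$ satisfies $\mathrm{KL}(\nu\|\gamma)\le\frac{a^2}2\int(f'/f)^2d\nu$. Apply it to the law of $U$ given $U+V=z$, for which $f(u)\propto p_\sigma(z-u)$, and average over $z$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

We begin with a standard packing.

**Lemma 1** If $k\ge C$ and $N'\ge N/2$, there is a set $\mathcal V$ of $\lfloor k/2\rfloor$-sparse unit vectors in $\mathbb R^{N'}$ with $\log|\mathcal V|\ge c_0\kappa$ and $|\langle v,v'\rangle|\le1/8$ for $v\ne v'$. For any subspace $W$ of dimension $d$, at most $3\cdot21^d$ members satisfy $\|\Pi_Wv\|^2>1/2$.

**Proof:** Take $\ell=\lfloor k/2\rfloor$ disjoint blocks of length $a=\lfloor N'/\ell\rfloor$. Place one entry $\pm\ell^{-1/2}$ uniformly at random in each block. By Hoeffding's inequality and the binomial tail bound, the inner product with a fixed vector of this form exceeds $1/8$ in magnitude with probability at most
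$$\min\{2\exp(-\ell/128),\,(22/a)^{\ell/8}\}\le\exp(-c_0\kappa).$$
Greedy selection gives $\mathcal V$.

The unit sphere of $W$ has a $0.1$-net of size at most $21^d$. Each member with $\|\Pi_Wv\|^2>1/2$ has inner product above $0.6$ with a net point. If $j$ members share a net point, their Gram matrix gives $0.36j\le1+(j-1)/8$, so $j\le3$. ∎

### 1) The prior and the reference experiment

Put $b=2T+1\le k/2$ and write $A=[A'\ B]$, where $B$ has $b$ columns. Take $\mathcal V\subset\mathbb R^{N-b}$ from Lemma 1. Let
$$x=[4\sigma v;\ \xi],\qquad v\text{ uniform on }\mathcal V,\qquad \xi\sim\mathcal N(0,\tau^2I_b),\qquad \tau=\frac{\sigma}{10M\sqrt b}.$$
The small block $\xi$ will make the likelihood ratio exist even when $P$ is singular.

We strengthen the oracle by answering a query $w=[w';w'']$ with both $A'w'$ and $Bw''$. By Gram–Schmidt, we may take the nonzero $w'$ to be orthonormal, and likewise the left queries $z$.

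Let $W$ be spanned by all the $w'$ and the first block of $\hat x$. If $\|\hat x-x\|\le2\sigma$, then $\operatorname{dist}(v,W)\le1/2$, so the event
$$\mathcal E=\{\|\Pi_Wv\|^2>1/2\}$$
occurs.

Let $\mathbb P$ denote the true experiment. Put $\sigma_1^2=\sigma^2(1+1/M)$ and $\sigma_2^2=\sigma_1^2+15\sigma^2$. In the reference experiment $\mathbb Q$, the entries of $y$ are i.i.d. with density $p_{\sigma_2}$, independently of $A$ and $v$. There $W$ is independent of $v$, so
$$\mathbb Q(\mathcal E)\le3\cdot21^{T+1}\exp(-c_0\kappa).\tag{5}$$

Now fix $v$. Halt the method as soon as its vectors $w'$ force $\mathcal E$, before answering the query that does so. The halted run still determines whether $\mathcal E$ occurs. Append left queries, if necessary, so that there are exactly $n=\min(T,M)$ of them. Write $Z=[z_1,\dots,z_n]$.

### 2) Simulation of the halted run

Put $g=A'v$. Represent it as $g=g_0+g_1+g_2$, where the summands are independent centered Gaussian vectors with covariances $\frac12I$, $\frac7{16}I$ and $\frac1{16}I$.

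**Lemma 2** The halted run can be simulated from $y$, $B$, $g_0$, independent auxiliary randomness, and the numbers $\beta_t=\langle z_t,g\rangle$, each revealed after $z_t$ is chosen. The procedure is the same under $\mathbb P$ and $\mathbb Q$, and it gives the correct joint law of the run and $(y,B,g)$.

**Proof:** Let $W_0$ and $Z_0$ be the spans of the earlier vectors $w'$ and $z$. Put $v_\perp=\Pi_{W_0}^\perp v$ and $U=W_0+\mathbb Rv$. Given $(y,B,g)$ and the earlier answers, $\Pi_{Z_0}^\perp A'\Pi_U^\perp$ is a standard Gaussian matrix on the corresponding subspaces, in both experiments. Also $A'v_\perp=g-A'\Pi_{W_0}v$, and the last term is known.

Consider a new left query $z_t$. The component of $A'^{\mathsf T}z_t$ in $W_0$ is known. Its component along $v_\perp$ is determined by $\beta_t$. The rest is fresh Gaussian noise.

For a new right query, write $w'=a\,v_\perp/\|v_\perp\|+w^\circ$ with $w^\circ\perp U$. The vector $\Pi_{Z_0}A'w'$ is known. Up to a known vector, $\Pi_{Z_0}^\perp A'w'$ equals
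$$\pm\sqrt{1-a^2}\ \Pi_{Z_0}^\perp(\sqrt\lambda\,g+\nu),\qquad\lambda=\frac{a^2}{(1-a^2)\|v_\perp\|^2},$$
with fresh $\nu\sim\mathcal N(0,I_M)$. The number $\lambda$ is exactly the increase of $\|v_\perp\|^{-2}$ caused by this query. By the halting rule, the values of $\lambda$ sum to at most $1$.

Let $\mathcal B$ be an independent standard Brownian bridge in $\mathbb R^M$, and put $Y(t)=2tg_0+\mathcal B(t)$ for $t\in[0,1]$. The vector $2g_0-g$ is standard Gaussian and independent of $(y,B,g)$. Hence $Y(t)-tg$ is a Brownian motion independent of $(y,B,g)$. Consecutive increments of $Y$ of length $\lambda$, divided by $\sqrt\lambda$, supply the vectors $\sqrt\lambda g+\nu$. If $\lambda=0$, fresh noise is used. ∎

### 3) The likelihood ratio

Let $\Omega$ collect $B$, $g_0$, $g_1$ and all auxiliary randomness. We compare the laws of the record $(\Omega,y,\beta)$. The record determines $Z$, $\Pi_Zg_2$ and $\mathcal E$.

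Under $\mathbb P$,
$$y=4\sigma(g_0+g_1)+4\sigma g_2+B\xi+e .$$
Given $(\Omega,e)$, the pair $(y,g_2)$ is Gaussian, and $z_t$ is a function of $(\Omega,y,\beta_1,\dots,\beta_{t-1})$. Successive conditioning shows that the density of $(y,\beta)$ is the one for a fixed matrix $Z$, evaluated at the realized $Z$. The same holds under $\mathbb Q$. The density of $Z^{\mathsf T}g_2$ cancels in the ratio. Where $Z^{\mathsf T}B$ has full row rank, we obtain
$$\mathcal L=\frac{\mathbb E_{e'}\,\phi_\Sigma\big(y-4\sigma(g_0+g_1)-d-e'\big)}{\prod_ip_{\sigma_2}(y_i)},$$
with $e'\sim P^{\otimes M}$, $d=4\sigma\Pi_Zg_2$ and $\Sigma=\sigma^2\Pi_Z^\perp+\tau^2BB^{\mathsf T}$.

For $0\prec\Sigma\prec\Sigma_1$, maximizing a quadratic gives
$$\sup_u\frac{\phi_\Sigma(u-d)}{\phi_{\Sigma_1}(u)}=\sqrt{\frac{\det\Sigma_1}{\det\Sigma}}\ \exp\Big(\frac12d^{\mathsf T}(\Sigma_1-\Sigma)^{-1}d\Big).$$
Take $\Sigma_1=\sigma_1^2I$ and assume $\tau^2\|B\|^2<\sigma^2/M$. Then $\Sigma_1-\Sigma\succ\sigma^2\Pi_Z$. Since $d$ lies in the range of $Z$, the exponent is at most $\|d\|^2/(2\sigma^2)=8\|\Pi_Zg_2\|^2$. Taking a Schur complement shows that
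$$\det\Sigma\ge\sigma^{2(M-n)}\tau^{2n}\Delta^2,\qquad\Delta^2=\det(Z^{\mathsf T}BB^{\mathsf T}Z).$$
As $(1+1/M)^{M/2}\le2$, it follows that
$$\mathcal L\le\frac{2(\sigma/\tau)^n}{\Delta}\exp\big(8\|\Pi_Zg_2\|^2\big)\,\Lambda,\qquad\Lambda=\prod_{i=1}^M\frac{p_{\sigma_1}(y_i-4\sigma(g_0+g_1)_i)}{p_{\sigma_2}(y_i)} .\tag{6}$$

Write $g_2=(g-g_0)/8+\eta$. The Gaussian vector $\eta$ has covariance at most $I/16$ and is independent of $(g,g_0)$ and of the simulated run. With $D=\|\Pi_Z(g-g_0)\|^2$,
$$8\|\Pi_Zg_2\|^2\le D/4+16\|\Pi_Z\eta\|^2 .\tag{7}$$

### 4) A typical event

Let $\mathcal G$ be the event, determined by the record, that
$$\tau^2\|B\|^2<\frac{\sigma^2}M,\quad16\|\Pi_Z\eta\|^2\le100n,\quad\log\frac1\Delta\le100n,\quad\log\Lambda\le200(8MJ(\sigma)+1).$$
We show that $\mathbb P(\mathcal G^c\mid v)\le0.05$. By Markov's inequality, each of the first two conditions fails with probability at most $0.01$.

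The number $\Delta$ is the product of the distances from $B^{\mathsf T}z_t$ to the span of its predecessors. Work in the original halted run, and condition on $A'$, $e$, $\xi$, $B\xi$ and the earlier answers. Since $b=2T+1$, some unit vector is orthogonal to $\xi$, to the earlier $w''$, and to the earlier vectors $B^{\mathsf T}z_j$. Its inner product with $B^{\mathsf T}z_t$ is conditionally standard normal. A standard normal $X$ satisfies $\mathbb E(\log(1/|X|))_+\le1$. Hence the third condition fails with probability at most $0.01$.

Next, $\|\xi\|^2\le\sigma^2/M$ with probability at least $0.99$. Given such a $\xi$, the vector $4\sigma g_2+B\xi$ has law $\mathcal N(0,(\sigma^2+\|\xi\|^2)I)$. Its density is at most twice that of $\mathcal N(0,\sigma_1^2I)$. If it is replaced by a vector with the latter law, Property 1, items 6) and 2), gives $\mathbb E\log\Lambda\le8MJ(\sigma)$. After this replacement we also have $\mathbb E(\log\Lambda)_-\le\mathbb E\Lambda^{-1}=1$. By Markov's inequality, the last condition fails with probability at most $0.01+2/200$.

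### 5) Conclusion of the proof

We have $n\log b\le n\log M+b$, so $n\log(\sigma/\tau)\le CT\log M$. By (6) and (7),
$$\mathcal L\le\exp(K+D/4)\ \text{ on }\mathcal G,\qquad K=C(MJ(\sigma)+T\log M).$$

Under $\mathbb Q$, the vector $g-g_0\sim\mathcal N(0,I/2)$ is independent of $y$, $B$, $g_0$ and the auxiliary randomness. By Lemma 2, the run sees it only through $n$ adaptive orthonormal measurements. Thus $2D$ is chi-squared with $n$ degrees of freedom, and $\mathbb E_{\mathbb Q}\exp(D/2)=2^{n/2}$.

Change measure, average over $v$, and apply the Cauchy–Schwarz inequality:
$$\mathbb P(\mathcal E\cap\mathcal G)\le\exp(K)\,2^{n/4}\sqrt{\mathbb Q(\mathcal E)} .$$
By (3) and (5), this is at most $0.01$ when $c$ is small enough. Here we use that (3) forces $\kappa\ge k\ge1/c$.

Therefore $\mathbb P(\mathcal E)\le0.06$. Since $\|x\|\le5\sigma$ with prior probability at least $0.99$, some such $x$ has success probability below $0.1$. ∎

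## APPENDIX C
## PROOFS OF THEOREMS 2 AND 3

Under the respective hypotheses, each dictionary has at most $\exp(\kappa)$ members, all of dimension at most $\kappa$. We first analyze one round from a deterministic starting point.

**Lemma 3** There is an absolute $C_1$ such that the following holds under the hypotheses of either theorem. Let $\sigma>\rho(C_1\delta)$, and let $x^t$ be deterministic with $\|x^t-x\|\le\sigma$. Then one round at scale $\sigma$ gives $\|x^{t+1}-x\|\le\sigma/2$, except with probability $\exp(-4\kappa)$.

**Proof:** Put $u=x-x^t$ and $s^2=\sigma^2+\|u\|^2\in[\sigma^2,2\sigma^2]$. Then $r=e+sg$, where $g=(Au+\sigma\zeta)/s$ is standard Gaussian.

*A good predictor.* We claim that there are a number $J_0\ge C_1\delta$ and a deterministic function $h$ with $|h|\le1$ such that $h(r)$ lies almost surely in a member of $\mathcal D(r)$, and
$$\mathbb E[g_ih(r_i)]\ge J_0/8,\qquad\mathbb E\,h(r_i)^2\le2J_0,\qquad J(s)\le2J_0 .\tag{8}$$

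For the score dictionary, let $s'$ be the largest number $\sigma(1+j/M)$ not exceeding $s$. Take $h=h_{s'}$ and $J_0=J(s')$. At scale $s'$, the two expectations in (8) are at least $J_0/2$ and at most $J_0$, by Property 1. Replacing $s'$ by $s$ changes them by $O(1/M)$, because $\phi_s(z)$ and $z\phi_s(z)/s$ change by $O(1/M)$ in $L^1$. Since $J_0\ge C_1/M$, the first two bounds follow. The third is Property 1, item 2).

For the step dictionary, take $J_0=J(s)$. Let $h$ have the sign of $\psi_s$. Let $|h|$ be the largest number among $1,\frac12,\dots,2^{-\lceil\log_2M\rceil}$ that is smaller than $|\psi_s|$, or $0$ if there is none. By $m$-regularity, $h$ agrees almost everywhere with a step function having $O(m\log M)\le q$ pieces. Also $h^2\le\psi_s^2$ and $\psi_sh\ge\frac12\psi_sh_s-M^{-2}$. Property 1, item 4), gives (8).

*The projection is long.* Let $X_i=\zeta_ih(r_i)$. Since $\mathbb E[\zeta_i\mid g_i,e_i]=(\sigma/s)g_i$, we have $\mathbb EX_i\ge J_0/12$. Moreover,
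$$\mathbb E[\zeta_i^2\exp|\zeta_i|\mid g_i,e_i]\le C\exp(g_i^2/4).$$
Multiplying the standard normal density by $\exp(g_i^2/4)$ gives a constant multiple of $\phi_{\sqrt2}$. Hence Property 1, item 5), yields
$$\mathbb E[X_i^2\exp|X_i|]\le C\,\mathbb E\,h(e_i+\sqrt2sg_i)^2\le CJ_0 .$$
So $\mathbb E\exp(-\lambda X_i)\le\exp(-\lambda J_0/16)$ for a small absolute $\lambda>0$. Also $\mathbb E\exp(h(r_i)^2)\le\exp(4J_0)$. By Chernoff's bound, except with probability $2\exp(-cMJ_0)$,
$$\langle h(r),\zeta\rangle\ge MJ_0/32,\qquad\|h(r)\|^2\le5MJ_0 .$$
The choice of $\omega$ then gives
$$\|\omega\|^2\ge\frac{\langle h(r),\zeta\rangle^2}{\|h(r)\|^2}\ge cC_1\kappa .\tag{9}$$

*The update is accurate.* Put $\tilde A=A-\zeta u^{\mathsf T}/\sigma$. Since $\langle\zeta,\omega\rangle=\|\omega\|^2$,
$$\tilde x-x=\sigma\tilde A^{\mathsf T}\omega/\|\omega\|^2 .\tag{10}$$
The Gaussian matrix $\tilde A$ is uncorrelated with $Au+\sigma\zeta$. It is therefore independent of $r$, and hence of $\mathcal D(r)$. Its rows are independent with covariance $I+uu^{\mathsf T}/\sigma^2\preceq2I$.

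An $a\times a'$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt{a'}+\theta$, except with probability $\exp(-\theta^2/2)$ [20]. Take $\theta=4\sqrt\kappa$. Use a union bound over the dictionary and over the at most $\exp(2\kappa)$ sets $S$ that are unions of two $k$-element sets. Except with probability $\exp(-5\kappa)$,
$$\|(\tilde A^{\mathsf T}w)_S\|\le10\sqrt\kappa\,\|w\|$$
for all these $S$ and all $w$ in any member of $\mathcal D(r)$. This applies to $w=\omega$. By (9) and (10), $\|(\tilde x-x)_S\|\le\sigma/8$ if $C_1$ is large.

Choose $S$ to contain the support of $x$ and the $k$ retained indices. The thresholded vector is a best $k$-sparse approximation of $\tilde x_S$, so its distance to $x$ is at most $2\|(\tilde x-x)_S\|\le\sigma/4$. Rounding adds at most $\sigma/4$. The step has length at most $3\sigma/2$ and is accepted. For large $C_1$, the failure probabilities sum to at most $\exp(-4\kappa)$. ∎

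We now prove the theorems. Let $\mathcal X_t$ be the set of $k$-sparse vectors within distance $\sigma_t$ of $x$ whose entries are multiples of $\sigma_t/\sqrt k$. By a volume comparison, a ball of radius $\sqrt k$ contains at most $7^k$ points of $\mathbb Z^k$. Therefore
$$|\mathcal X_t|\le\binom Nk7^k\le\exp(3\kappa).$$

Apply Lemma 3 to every point of $\mathcal X_t$, for every $t<L$ with $\sigma_t>\rho(C_1\delta)$. All these applications succeed with probability at least $1-L\exp(-\kappa)$. This union bound is what allows the same measurements to be reused in every round.

Let $t_*$ be the first index with $\sigma_{t_*}\le\rho(C_1\delta)$ or $t_*=L$. Since $x^0\in\mathcal X_0$, induction gives $x^{t_*}\in\mathcal X_{t_*}$. By Step 5, the later rounds move the iterate by at most $\sum_{t\ge t_*}2\sigma_t\le4\sigma_{t_*}$. Thus
$$\|x^L-x\|\le5\max\{\rho(C_1\delta),2^{-L}R\}.$$
Finally, $5\rho(C_1\delta)\le\rho(25C_1\delta)$ by Property 1. ∎

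## APPENDIX D
## PROOFS OF PROPERTY 2 AND COROLLARIES 1–3

**Property 2.** The sets in Definition 3 are determined by the signs of the nonzero analytic functions $\sigma p_\sigma'\pm tp_\sigma$. It suffices to show that each has at most five sign changes.

For a GGD density $f$, these functions equal $(\sigma f'\pm tf)*\phi_\sigma$. The function $\sigma f'\pm tf$ is integrable and changes sign at most twice. Gaussian convolution does not increase the number of sign changes [21].

For the mixture, the functions have the form $\ell_1\exp(Q_1)+\ell_2\exp(Q_2)$, with $\ell_j$ affine and $Q_j$ quadratic with different leading coefficients. Divide by $\exp(Q_1)$ and differentiate twice. The result is a cubic times an exponential. By Rolle's theorem, the original function has at most five zeros. ∎

**Corollary 1.** Let $f$ be the noise density. By symmetry,
$$-p_\sigma'(z)=\int_0^\infty p\,w^{p-1}f(w)\,[\phi_\sigma(z-w)-\phi_\sigma(z+w)]\,dw .$$
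For $\sigma\le z\le1$, the integrand is nonnegative, and the range $w\in[z,z+\sigma]$ contributes at least $cz^{p-1}$. Since $p_\sigma\le f(0)$,
$$J(\sigma)\ge c\sigma^2\int_\sigma^1z^{2p-2}dz\qquad(\sigma\le1/2).$$
For $\sigma\ge1/2$, Property 1, item 3), gives $J(\sigma)\ge c$. Hence $\rho(C\delta)\le C'\varepsilon_p$, and Theorem 3 proves the first statement.

For the second, let $K(t)$ be the Kullback–Leibler divergence between $P$ and its shift by $t$. Put $d(z)=|z+t|^p-|z|^p$. Symmetry gives
$$2K(t)=\int(f(z)-f(z+t))\,d(z)\,dz\le\int(f(z)+f(z+t))\,d(z)^2dz=2\,\mathbb E\,d(e)^2 .$$
We have $|d(z)|\le|t|^p$ everywhere, and $|d(z)|\le C|t||z|^{p-1}$ for $|z|\ge2|t|$. Thus $K(t)\le C\Phi(|t|)$, where $\Phi(t)=t^{1+2p}$ for $p<1/2$ and $\Phi(t)=t^2\log(3+1/t)$ for $p=1/2$. In both cases $\Phi(t|g|)\le(1+g^2)\Phi(t)$.

Take $x\in\varepsilon\mathcal V$, with $\mathcal V$ from Lemma 1. Distinct such signals are more than $\varepsilon$ apart, and the corresponding laws of $(A,y)$ have divergence at most $CM\Phi(\varepsilon)$. For $\varepsilon$ a small multiple of $\varepsilon_p$, this is at most $c_0\kappa/4$. Fano's inequality completes the proof. ∎

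**Corollary 2.** Here $p_\sigma=\alpha\phi_\sigma+(1-\alpha)f_\sigma$, where $f_\sigma$ is the density of $\mathcal N(\mu,1+\sigma^2)$. For $\sigma\le1$,
$$\frac{J(\sigma)}{\sigma^2}\le2\int\frac{(f_\sigma')^2}{f_\sigma}+4\alpha^2\int\frac{(\phi_\sigma')^2}{f_\sigma}\le2+\frac{C\alpha^2}{\sigma^3}.$$
So $J(\alpha^{2/3})\le C\alpha^{4/3}$.

For the lower bound, first let $\sigma\le c_1\alpha^{2/3}$ with $c_1$ small. Take $h(z)=(z/\sigma)\exp(-z^2/(2\sigma^2))$. Then
$$\mathbb E[g\,h(e+\sigma g)]=\alpha\,\mathbb E[g^2\exp(-g^2/2)]-(1-\alpha)\sigma\int hf_\sigma'\ge c\alpha-C\sigma^2\ge c'\alpha,$$
while $\mathbb E\,h(e+\sigma g)^2\le\alpha+C\sigma\le C\alpha^{2/3}$. Property 1, item 3), gives $J(\sigma)\ge c\alpha^{4/3}$. For larger $\sigma$, the same bound follows from $J(\sigma)\ge\sigma^2/(\sigma^2+\operatorname{Var}e)$. Now apply Theorems 3 and 1. ∎

**Corollary 3.** An atom of mass at least $\alpha$ gives
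$$\frac{\sqrt{J(\sigma)}}\sigma\ge\int|p_\sigma'|\ge2\sup p_\sigma\ge\frac{2\alpha}{\sigma\sqrt{2\pi}}.$$
Thus $J\ge2\alpha^2/\pi$ at all scales, and Theorem 2 applies.

For the converse we use a discrete Gaussian, as in [5]. Let $w=1/(4\alpha)\ge3$ and $P(\{j\})\propto\exp(-j^2/(2w^2))$ for $j\in\mathbb Z$. Then $P(\{0\})\ge\alpha$. Take $\sigma^2=\log w\ge1$ and $\theta=w^2/(w^2+\sigma^2)\ge1/2$. Poisson summation gives
$$p_\sigma(z)\propto\exp\Big(-\frac{z^2}{2(w^2+\sigma^2)}\Big)\sum_{j\in\mathbb Z}\exp(-2\pi^2\theta\sigma^2j^2)\cos(2\pi j\theta z).$$
The sum is $1+O(w^{-9})$ and is at least $1/2$, and its derivative is $O(w^{-9})$. Since $p_\sigma$ has second moment $O(w^2)$, we obtain $J(\sigma)\le C\sigma^2/w^2\le C\alpha^2\log(1/\alpha)$. Theorem 1 completes the proof. ∎
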